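# What Differencing Destroys: An Exact Time–Frequency Law for Nonstationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differencing removes trend and seasonality, and is widely held to lose information about second-order structure. We determine which information is lost. Consider a series of length $T$ and a filter with a fixed finite set of unit roots, whose multiplicities divided by $T$ converge to limits with sum $\rho<1$. We prove that the time–frequency plane splits along a curve. On one side the content of the original series is recoverable up to exponentially small error, and on the other it is erased. For ordinary differences the retained region is $4z(1-z)\sin^2(\omega/2)>\rho^2$. For Gaussian locally stationary errors with covariances bounded above and below, the limiting Kullback–Leibler divergence and Fisher information are the Whittle integrals over this region.

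We then treat a fixed scale of a Gaussian short-memory locally stationary wavelet process with Lipschitz spectrum, for any compactly supported orthonormal wavelet. After $\lfloor\rho T\rfloor$ differences, $0<\rho<1$, the minimax error at time $z$ is of order $T^{-1/3}$ inside the circle $(2z-1)^2+\rho^2=1$, and has an explicit positive limit outside it. On the circle it is of order $T^{-2/7}$ for the finest scale. For every order $n$, the worst rate over time is $T^{-1/3}+(n/T)^2$.

*Keywords:* Differencing, equilibrium measure, information loss, locally stationary time series, wavelet spectrum.

## 1 Introduction

The mean and the autocovariance of an observed time series often both change over time, and the first must be removed before the second can be studied. We consider the model
$$X_t=\mu_t+\epsilon_t,\qquad 0\le t<T,\tag{1.1}$$
where $\mu$ is a deterministic trend and $\epsilon$ is a zero-mean locally stationary process.

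McGonigle, Killick and Nunes (2022) ask how the second-order structure of the *original* series can be recovered from the *differenced* one. They work with the locally stationary wavelet (LSW) processes of Nason et al. (2000), and obtain a consistent spectral estimator from first differences for the Haar and Shannon wavelets. They report that their correction gives much slower rates for higher differences. McGonigle et al. (2024) advise against higher orders, citing an inherent loss of information. Other work on differencing also analyses particular families of estimators (Chan, 2022; Bai and Wu, 2024), or exact identification from residuals at a fixed sample size (Rao, 1970; Chen, 2026). These results do not say which part of a time-varying spectrum is lost to every method.

Counting dimensions shows that $n$ differences remove $n$ degrees of freedom, but does not locate them. One might guess that they are the first $n$ observations, or the lowest $n$ Fourier frequencies. Both guesses are wrong. The loss is visible at first order when $n$ is proportional to $T$. This regime is also that of polynomial detrending with degree proportional to the length of the record, since $n$-th differences carry the same information as the residuals from a fit of degree $n-1$.

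Our results are as follows.

1. For filters with a fixed finite set of unit roots, the loss obeys a zero–one law in the time–frequency plane (Theorem 3.2). This covers all products of ordinary and fixed-lag seasonal differences.
2. For Gaussian errors with covariances bounded above and below, we obtain the exact limiting information in the differenced series (Theorem 3.4).
3. For a fixed scale of a Gaussian short-memory LSW process with Lipschitz spectrum, we find exactly where the spectrum can be estimated (Theorem 4.2). The undifferenced minimax rate holds over the whole record if and only if the order of differencing is $O(T^{5/6})$ (Theorem 4.3).
4. In the same class, long seasonal lags behave differently. After $n$ seasonal differences of a fixed number $M$ of cycles, the spectrum within the cycles is estimable if and only if $M\ge2n+1$ (Theorem 4.4).

The geometry has antecedents outside statistics. For ordinary differences, the shape of the region is implicit in the asymptotics of Hahn polynomials (Rakhmanov, 1996; Baik et al., 2007; Gorin, 2008), which also describe the arctic circle of Cohn et al. (1998). Its frequency profile appears in Lachance et al. (1979) and Bourgade et al. (2009). For general roots, a weak form of Theorem 3.2 is closely related to bulk universality for varying weights (Levin and Lubinsky, 2008). We prove two-sided exponential bounds directly, using the Bernstein–Walsh inequality and Hermite's interpolation formula (Walsh, 1969). To our knowledge the statistical results are new. Without differencing, the formulae in Theorem 3.4 are due to Dahlhaus (1996).

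Section 2 sets out the model. Section 3 gives the time–frequency law, Section 4 treats LSW estimation, and Section 5 concludes. Proofs are in the appendix.

## 2 Wavelets and Model Formulation

We regard $\mathbb C^T$ as a subspace of $\ell^2(\mathbb Z)$, with $\langle x,y\rangle=\sum_tx_t\bar y_t$. For a smooth periodic function $u(\theta)=\sum_\tau u_\tau e^{i\tau\theta}$, let $u^{(t)}=(u_{s-t})_{s\in\mathbb Z}$ be the corresponding filter placed at time $t$, and let $\|u\|=\|u^{(t)}\|$. We write $O(T^{-\infty})$ for a quantity that is $O(T^{-N})$ for every $N$.

### 2.1 Model Definition

**Definition 2.1.** Real symmetric $T\times T$ matrices $\Sigma_T$ have *local spectrum* $f(z,\omega)=\sum_\tau c(z,\tau)e^{i\omega\tau}$ if their operator norms are bounded, $f$ is bounded, $z\mapsto f(z,\cdot)$ is continuous from $[0,1]$ to $L^2$, and
$$T^{-1}\sum_{0\le s,t<T}|(\Sigma_T)_{st}-c(t/T,s-t)|^2\to0 .$$

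Fix a real, compactly supported orthonormal wavelet with low-pass filter $(h_k)$, and put $m(\theta)=\frac12|\sum_kh_ke^{ik\theta}|^2$. Then $m(0)=1$ and $m(\theta)+m(\theta+\pi)=1$. We number the scales $j=1,2,\dots$ from the finest, and write $\psi_j^k=(\psi_{j,k-t})_{t\in\mathbb Z}$ for the non-decimated wavelets. They have unit norm, length $O(2^j)$, and squared gain
$$\widehat\Psi_j=2^j(\Pi_{j-1}-\Pi_j),\qquad \Pi_j(\theta)=\prod_{i=0}^{j-1}m(2^i\theta).$$
Hence $\sum_j2^{-j}\widehat\Psi_j=1$ almost everywhere, that is,
$$\sum_{j,k}2^{-j}|\langle x,\psi_j^k\rangle|^2=\|x\|^2.\tag{2.1}$$

**Definition 2.2.** The class $\mathcal S$ consists of the LSW processes
$$\epsilon_t=\sum_{j\ge1}\sum_{k\in\mathbb Z}S_j(k/T)^{1/2}\psi_{j,k-t}\,\xi_{j,k},$$
where the $\xi_{j,k}$ are independent standard normal variables, and each $2^jS_j:\mathbb R\to[0,1]$ has Lipschitz constant at most one.

The functions $S_j$ form the evolutionary wavelet spectrum. The envelope $2^{-j}$ is the spectrum of white noise, so the covariance operator is at most $I$ by (2.1). The local spectrum is $f(z,\omega)=\sum_jS_j(z)\widehat\Psi_j(\omega)$. Indeed, the scales up to $J$ give a banded matrix with entrywise error $O(T^{-1})$, and the others contribute $O(2^{-J})$ to the expression in Definition 2.1.

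### 2.2 Background to Differencing

Let $B$ be the backshift operator. Consider a filter with real coefficients,
$$a(B)=\prod_{r=1}^K(1-\zeta_rB)^{n_r},\qquad \zeta_r=e^{i\alpha_r}\text{ distinct},\qquad d=\sum_rn_r<T.$$
The differenced series is $Y=(a(B)X_t)_{d\le t<T}$. The trends that it annihilates form the space
$$\mathcal N=\operatorname{span}\{(t^l\zeta_r^t)_{0\le t<T}:0\le l<n_r,\ r\le K\}.$$
Let $\mathcal V$ be the orthogonal complement of $\mathcal N$ in $\mathbb C^T$, and let $P$ be the orthogonal projection of $\ell^2(\mathbb Z)$ onto $\mathcal V$. Then $Y$ and the residual series $\hat\epsilon=PX$ determine each other.

**Definition 2.3.** A sequence of such filters is a *differencing scheme* if the roots do not depend on $T$, $n_r/T\to\rho_r\ge0$, and $\rho=\sum_r\rho_r<1$.

## 3 The Second-Order Structure That Survives Differencing

### 3.1 Intuition Behind the Result

Take $a(B)=(1-B)^n$. Put $w_t=\{t(T-t)\}_+$ and
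$$(\mathcal Lx)_t=w_t(x_t-x_{t-1})+w_{t+1}(x_t-x_{t+1}).\tag{3.1}$$
This is the classical difference operator of the discrete Chebyshev polynomials. It is symmetric, and $\langle\mathcal Lx,x\rangle=\sum_tw_t|x_t-x_{t-1}|^2$. On $\{0,\dots,T-1\}$ it maps $t^l$ to $l(l+1)t^l$ plus terms of lower degree. For $n\ge1$, therefore, $P$ is the spectral projection of $\mathcal L$ onto $(n^2,\infty)$.

On an oscillation of frequency $\omega$ near time $zT$, the operator acts roughly as multiplication by $4T^2z(1-z)\sin^2(\omega/2)$. This suggests that the oscillation survives when that number exceeds $n^2$. The device of freezing a difference operator comes from Borodin and Olshanski (2007). For general roots we use potential theory instead.

### 3.2 The Retained and Erased Regions

Given a scheme, let $\lambda$ minimise
$$-\iint\log|s-s'|\,d\lambda(s)\,d\lambda(s')-2\sum_r\rho_r\int\log|s-\zeta_r|\,d\lambda(s)\tag{3.2}$$
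over positive measures of mass $1-\rho$ on the unit circle. We call the roots with $\rho_r>0$ *poles*. For these put $\beta_r=\int\cot\frac{\theta-\alpha_r}2\,d\lambda(e^{i\theta})$, and define
$$q(\omega)=1-\rho^2+2\sum_r\rho_r\beta_r\cot\frac{\omega-\alpha_r}2-\Big(\sum_r\rho_r\cot\frac{\omega-\alpha_r}2\Big)^2.$$
The sums run over the poles, and $q=-\infty$ at a pole.

**Proposition 3.1.** The minimiser exists, is unique, and has the continuous density $\sigma=\sqrt{q_+}$ with respect to $d\omega/2\pi$. The function $q$ is even. The number $\sigma_*=\max\sigma$ is at most one, and is less than one if $\rho>0$. For $a(B)=(1-B^L)^n$, with $L$ fixed and $nL/T\to\rho$,
$$q(\omega)=1-\frac{\rho^2}{\sin^2(L\omega/2)},\qquad \sigma_*=\sqrt{1-\rho^2}.$$

For $z\in\mathbb R$ and $\omega$ modulo $2\pi$, define the open sets
$$\mathcal R=\{(2z-1)^2<q(\omega),\ \omega\ne\alpha_1,\dots,\alpha_K\},\qquad \mathcal E=\{(2z-1)^2>q(\omega)\}.$$
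At frequency $\omega$, the retained region $\mathcal R$ is the central interval of length $\sigma(\omega)$. It fills a fraction $1-\rho$ of $[0,1]\times[-\pi,\pi]$. We probe the series with the wave packets
$$\phi_{z,\omega}(t)=(\pi T)^{-1/4}\exp\{-(t-zT)^2/(2T)-i\omega t\},\qquad t\in\mathbb Z,$$
whose norms tend to one uniformly.

**Theorem 3.2.** For any differencing scheme and any compact sets $\mathcal R_0\subset\mathcal R$ and $\mathcal E_0\subset\mathcal E$, there are $c,C>0$ such that
$$\sup_{\mathcal R_0}\|\phi_{z,\omega}-P\phi_{z,\omega}\|\le Ce^{-cT},\qquad \sup_{\mathcal E_0}\|P\phi_{z,\omega}\|\le Ce^{-cT}.$$

No distributional assumption is involved. If $\mu\in\mathcal N$, the short-time Fourier coefficient $\langle\hat\epsilon,\phi_{z,\omega}\rangle$ equals that of the unobserved error vector on $\mathcal R_0$, and equals zero on $\mathcal E_0$. In both cases the error is at most $Ce^{-cT}$ times the norm of that vector. A similar statement holds for smooth filters.

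**Corollary 3.3.** Fix a scheme, a compact set $Z\subset\mathbb R$ and a smooth periodic $u$. The following hold uniformly for $t/T\in Z$.

(a) If $Z\times\operatorname{supp}u\subset\mathcal R$, then $\|u^{(t)}-Pu^{(t)}\|=O(T^{-\infty})$.

(b) If $Z\times\operatorname{supp}u\subset\mathcal E$, then $\|Pu^{(t)}\|=O(T^{-\infty})$.

### 3.3 Asymptotic Behaviour of the Differenced Likelihood

**Theorem 3.4.** Fix a scheme. Let $\mu\in\mathcal N$ and $\epsilon\sim N(0,\Sigma_T)$, where $\Sigma_T\succeq cI$ for some $c>0$ and $\Sigma_T$ has local spectrum $f$. Write $\mathbb P_\Sigma$ for the law of $Y$.

(a) If $\Sigma'_T\succeq cI$ has local spectrum $f_1$, then
$$\frac1T\mathrm{KL}(\mathbb P_{\Sigma'}\,\|\,\mathbb P_\Sigma)\to\frac1{4\pi}\iint_{\mathcal R}\Big(\frac{f_1}f-1-\log\frac{f_1}f\Big)\,dz\,d\omega .$$

(b) If $H_T$ has local spectrum $\dot f$, then under $\mathbb P_\Sigma$,
$$\log\frac{d\mathbb P_{\Sigma+H/\sqrt T}}{d\mathbb P_\Sigma}=\Delta_T(H)-\frac{\mathcal I}2+o_P(1),\qquad \mathcal I=\frac1{4\pi}\iint_{\mathcal R}\Big(\frac{\dot f}f\Big)^2dz\,d\omega,$$
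where $\Delta_T(H)$ is linear in $H$ and converges in law to $N(0,\mathcal I)$.

(c) Let $(z_0,\omega_0)\in\mathcal E$ with $z_0\in[0,1]$, and let $A>0$. There are covariances $\Sigma'_T$ with local spectrum $f+\dot f$, where $\dot f\ge0$ is smooth and $\dot f(z_0,\omega_0)=A$, such that the total variation distance between $\mathbb P_{\Sigma'}$ and $\mathbb P_\Sigma$ is $O(T^{-\infty})$.

Thus a local perturbation supported in $\mathcal R$ keeps all of its Fisher information, whereas in $\mathcal E$ an arbitrarily large change can go undetected. The regions do not depend on $f$. For example, after $\rho T$ ordinary differences, the fraction of information on the local scale of the errors that remains at time $z\in(0,1)$ is
$$\frac2\pi\arccos\min\Big\{1,\frac{\rho}{2\sqrt{z(1-z)}}\Big\}.$$

## 4 LSW Estimation from the Differenced Series

We now let $\epsilon\in\mathcal S$ and $\mu=\mu^0+\mu^1$. Here $\mu^0\in\mathcal N$ is arbitrary and $\mu^1_t=\ell(t/T)$, where $|\ell|\le1$ and $\ell$ has Lipschitz constant at most one. For $z\in[0,1]$ define
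$$R_T(j,z)=\inf_{\hat S}\sup\big[\mathbb E\{\hat S(Y)-S_j(z)\}^2\big]^{1/2},$$
with the supremum over all these trends and errors. The scale $j$ is fixed throughout, and constants may depend on it and on the wavelet.

### 4.1 Smoothing and Estimation Theory

At a given time only some frequencies survive. Any band of them determines the whole wavelet spectrum.

**Lemma 4.1.** For every non-empty open arc $J$ and every $j$, there is a real $u\in C_c^\infty(J)$ with $(2\pi)^{-1}\int u\widehat\Psi_l=\delta_{jl}$ for all $l\ge1$.

Choose such a $u$, a real $v\in C_c^\infty(J)$ with $v=1$ on $\operatorname{supp}u$, and a window $\mathcal W$ of time points. Our estimator is
$$\hat S=\frac1{|\mathcal W|}\sum_{t\in\mathcal W}\operatorname{Re}\,\langle\hat\epsilon,u^{(t)}\rangle\overline{\langle\hat\epsilon,v^{(t)}\rangle}.\tag{4.1}$$
It needs no truncation of the coarse scales.

**Theorem 4.2.** For any differencing scheme and any $z\in[0,1]$,
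$$\lim_{T\to\infty}R_T(j,z)=2^{-j-1}\big(|2z-1|-\sigma_*\big)_+ .$$
If $|2z-1|<\sigma_*$, then $R_T(j,z)\asymp T^{-1/3}$. This is also the minimax rate without differencing.

For $(1-B^L)^n$ with $L$ fixed, uniformly consistent estimation is therefore possible exactly in the disc $(2z-1)^2+\rho^2\le1$. After $0.8T$ ordinary differences only $0.2T$ values remain, yet every fixed scale is estimable at the full rate inside the central 60% of the record.

### 4.2 $n$-th Order Differencing

The ends of the record, which matter most for forecasting, are lost first.

**Theorem 4.3.** Let $a(B)=(1-B)^n$.

(a) Uniformly over $0\le n<T$,
$$\sup_{z\in[0,1]}R_T(j,z)\asymp R_T(j,1)\asymp T^{-1/3}+(n/T)^2 .$$

(b) If $n=\lfloor\rho T\rfloor$ with $0<\rho<1$, and $(2z-1)^2+\rho^2=1$, then $R_T(1,z)\asymp T^{-2/7}$.

So $n$ differences erase of the order of $n^2/T$ observations at each end, and the rate first deteriorates beyond $n\asymp T^{5/6}$. At a fixed scale, a slower rate for lower orders comes from the estimator and not from the differenced data.

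### 4.3 Extension to Long Seasonal Lags

Suppose the record consists of a few long cycles, as with several years of hourly data. The number of distinct roots then grows with $T$, so Definition 2.3 does not apply.

**Theorem 4.4.** Let $a(B)=(1-B^L)^n$ and $T=ML$, with integers $M>n\ge1$ fixed and $L\to\infty$. Let $z\in(0,1)$ with $Mz\notin\mathbb Z$. If $M\ge2n+1$, then $R_T(j,z)\asymp T^{-1/3}$. If $M\le2n$, then $\liminf R_T(j,z)>0$.

One seasonal difference thus requires three cycles. The proof uses the Hadamard-square criterion of Rao (1970). The case $M=3$, $n=1$ parallels the three-instrument method of Grubbs (1948).

### 4.4 Practical Considerations

Our results concern exact data. For large $n$, computing $\hat\epsilon$ from $Y$ is badly conditioned, and it should be computed from $X$ with an orthonormal basis of $\mathcal N$. A spectrogram of these residuals should be read only within $\mathcal R$. The absence of power in $\mathcal E$ is produced by the detrending, and can make a stationary series appear nonstationary.

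## 5 Concluding Remarks

For filters with a fixed finite set of unit roots, differencing erases a definite region of the time–frequency plane and leaves the rest intact. This gives the limiting Gaussian information, and the exact set of times at which a wavelet spectrum in $\mathcal S$ can be recovered. We have not treated scales that grow with $T$, the rate on the circle for $j\ge2$, or seasonal filters whose order and lag both diverge.

## Appendix: Proofs of Results

### A.1 Proof of Proposition 3.1

We apply Saff and Totik (1997, Theorem I.1.3) on the unit circle, with weight $\prod_r|\zeta-\zeta_r|^{\rho_r/(1-\rho)}$. It states that $\lambda$ exists and is unique, and that its support contains no pole. It also gives a constant $F$ such that
$$g(\zeta)=U(\zeta)+\sum_r\rho_r\log|\zeta-\zeta_r|,\qquad U(\zeta)=F+\int\log|\zeta-s|\,d\lambda(s),$$
satisfies $g\ge0$ on $\operatorname{supp}\lambda$, and $g\le0$ on the circle outside a set of capacity zero.

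We next derive a quadratic equation of the kind used by Deift et al. (1998). Transport $\lambda$ by $\theta\mapsto\theta+\varepsilon x(\theta)$, with $x$ smooth and periodic, and differentiate (3.2) at $\varepsilon=0$:
$$\iint\{x(\theta)-x(\theta')\}\cot\frac{\theta-\theta'}2\,d\lambda\,d\lambda+2\sum_r\rho_r\int x(\theta)\cot\frac{\theta-\alpha_r}2\,d\lambda=0.$$
By linearity this holds for complex $x$. Take $x(\theta)=\cot\frac{w-\theta}2$ with $\operatorname{Im}w>0$, and use the identity
$$\{x(\theta)-x(\theta')\}\cot\frac{\theta-\theta'}2=x(\theta)x(\theta')+1,$$
also with $\theta'=\alpha_r$. Writing $G_0=\int x\,d\lambda$ and $x_r=x(\alpha_r)$, we obtain
$$G_0^2+(1-\rho)^2+2\sum_r\rho_r(G_0x_r+1-\rho+\beta_rx_r)=0.$$
Hence $G=G_0+\sum_r\rho_rx_r$ satisfies $G(w)^2=-q(w)$.

The function $-\operatorname{Im}G_0$ is the Poisson integral of $\lambda$. It is bounded near $\operatorname{supp}\lambda$ by this equation, and elsewhere by its definition. So $\lambda$ has a bounded density, equal almost everywhere to the boundary value of $-\operatorname{Im}G\ge0$. That value is $\sqrt{q_+}$, and it follows that $U$ is continuous on $\mathbb C$.

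Where $-\infty<q(\theta)<0$, the non-positive function $g(e^{i\theta})$ has derivative $G(\theta)/2\neq0$, so it cannot vanish. Therefore
$$g\le0\text{ on the circle},\qquad g=0\text{ on }\operatorname{supp}\lambda,\qquad g(e^{i\theta})<0\text{ if }q(\theta)<0.\tag{A.1}$$

For $\zeta=e^{y+i\theta}$ and $|s|=1$ we have $\partial_y\log|\zeta-s|=\frac12+\frac12(|\zeta|^2-1)/|\zeta-s|^2$. Since $\sigma$ is continuous, convergence of Poisson integrals gives
$$g(e^{y+i\theta})=g(e^{i\theta})+\tfrac12y+\tfrac12\sigma(\theta)|y|+o(|y|),\qquad y\to0,\tag{A.2}$$
uniformly on closed arcs without poles.

In the unit disc, $-g$ is harmonic and non-negative. Harnack's inequality and (A.2) give $\sigma\le1-|g(0)|$ on $\operatorname{supp}\lambda$. If $\rho>0$, then $g$ is not identically zero in the disc, so $g(0)<0$.

By uniqueness, $\lambda$ inherits every symmetry of the weighted roots. Thus $q$ is even, and $\beta_r=0$ for $(1-B^L)^n$. The last formula follows from $\sum_{r=1}^L\cot\frac{\omega-2\pi r/L}2=L\cot\frac{L\omega}2$. ∎

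### A.2 Proof of Theorem 3.2

Identify a sequence $v$ with $v(\zeta)=\sum_tv_t\zeta^t$. Since the filter is real, $\mathcal V$ consists of the polynomials of degree less than $T$ that vanish to order at least $n_r$ at each $\zeta_r$. Let $|\theta-\omega|$ denote circular distance. Poisson summation gives, for $\phi=\phi_{z,\omega}$,
$$|\phi(e^{y+i\theta})|\le CT^{1/4}\exp\big[T\{zy+\tfrac12y^2-\tfrac12|\theta-\omega|^2\}\big].\tag{A.3}$$
By compactness it suffices to prove each bound near a given point $(z_0,\omega_0)$, for large $T$.

*The erased region.* Let $v\in\mathcal V$ have unit norm, so that $|v|\le\sqrt T$ on the circle. Write $v=p\prod_{\text{poles}}(\zeta-\zeta_r)^{n_r}$. Then $\deg p\le N:=T-\sum_{\text{poles}}n_r$, and $N/T\to1-\rho$.

By (A.1), the function $\log|p|-NU/(1-\rho)$ is at most $o(T)$ on $\operatorname{supp}\lambda$. It is subharmonic off this set and bounded above near infinity. The maximum principle extends the bound to the whole plane. With the continuous function $\tilde g=\max(g,-1)$, it follows that
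$$T^{-1}\log|v(\zeta)|\le\tilde g(\zeta)+o(1),$$
uniformly in $v$ and in $|\zeta|\le e$.

For $|y|\le1$, Parseval's identity gives
$$\langle v,\phi\rangle=\frac1{2\pi}\int v(e^{y+i\theta})\overline{\phi(e^{-y+i\theta})}\,d\theta.$$
Taking the supremum over $v$, we find
$$T^{-1}\log\|P\phi\|\le\max_\theta\big\{\tilde g(e^{y+i\theta})-zy+\tfrac12y^2-\tfrac12|\theta-\omega|^2\big\}+o(1).$$
The maximum is continuous in $(z,\omega)$. It is therefore enough to make it negative at $(z_0,\omega_0)\in\mathcal E$ for one value of $y$.

If $g(e^{i\omega_0})<0$, take $y=0$. Otherwise $q(\omega_0)\ge0$ by (A.1), and so $|2z_0-1|>\sigma(\omega_0)$. Choose $\delta>0$ such that $\sigma(\theta)\le|2z_0-1|-\delta$ and $g(e^{i\theta})>-\frac12$ for $|\theta-\omega_0|\le\delta$. Let $y\to0$ with the sign of $2z_0-1$. For these $\theta$, (A.2) bounds the expression in braces by $-\delta|y|/2+o(|y|)$. For all other $\theta$ it is at most $-\delta^2/2+o(1)$. A small $y$ therefore works.

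*The retained region.* Let $(z_0,\omega_0)\in\mathcal R$. Choose $\delta\in(0,1)$ such that the arc $|\theta-\omega_0|\le\delta$ contains no root, and $\sigma\ge|2z_0-1|+\delta$ on it. By (A.1) and (A.2), there is $\eta\in(0,1)$ such that on the box $\{e^{y+i\theta}:|y|\le\eta,\ |\theta-\omega_0|\le\delta\}$,
$$z_0y+\tfrac12y^2-g(e^{y+i\theta})\le-\delta|y|/4.$$
Let $\Gamma$ be the positively oriented boundary of the box. By (A.3), there is $c>0$ such that, for $(z,\omega)$ near $(z_0,\omega_0)$,
$$|\phi|\le CT^{1/4}e^{T(g-3c)}\quad\text{on }\Gamma.\tag{A.4}$$

The contour meets the circle at two points. Remove from $\lambda$ two short arcs centred at these points, and rescale it to a measure $\lambda'$ of mass $1-\rho$. Since $\sigma$ is bounded, the arcs can be taken so short that the potential changes by at most $c/2$ on $|\zeta|\le e$. Choose nodes $s_1,\dots,s_{T-d}\in\operatorname{supp}\lambda'$ with $T^{-1}\sum_l\delta_{s_l}\to\lambda'$ weakly, and put
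$$\Omega(\zeta)=e^{TF}\prod_r(\zeta-\zeta_r)^{n_r}\prod_l(\zeta-s_l).$$
For large $T$,
$$|\Omega|\ge e^{T(g-c)}\text{ on }\Gamma,\qquad|\Omega|\le e^{cT}\text{ on the circle}.\tag{A.5}$$
The first bound holds because all zeros stay at a positive distance from $\Gamma$. The second follows from (A.1) and the joint upper semicontinuity of $(\zeta,\nu)\mapsto\int\log|\zeta-s|\,d\nu(s)$.

Now define
$$v(\zeta)=\frac1{2\pi i}\oint_\Gamma\frac{\Omega(s)-\Omega(\zeta)}{s-\zeta}\,\frac{\phi(s)}{\Omega(s)}\,ds.$$
This is a polynomial of degree less than $T$. For $\zeta\notin\Gamma$, Cauchy's formula gives
$$v(\zeta)=\phi(\zeta)\mathbb 1\{\zeta\text{ inside }\Gamma\}-\frac{\Omega(\zeta)}{2\pi i}\oint_\Gamma\frac{\phi(s)\,ds}{\Omega(s)(s-\zeta)}.$$
The roots $\zeta_r$ lie outside $\Gamma$, where $v/\Omega$ is analytic. Hence $v\in\mathcal V$.

On the circle, (A.4) and (A.5) bound the last term by $CT^{1/4}e^{-cT}\{1+|\log\operatorname{dist}(\zeta,\Gamma)|\}$, and the factor in braces is square integrable. By (A.3), $\phi$ is exponentially small on the part of the circle outside $\Gamma$. By Parseval's identity, $\|\phi-P\phi\|\le\|\phi-v\|$ is exponentially small. ∎

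### A.3 Proof of Corollary 3.3

Integrating first in $\omega$ and then in $z$ shows that
$$\frac T{2\pi}\int_{\mathbb R}\int_{-\pi}^\pi\phi_{z,\omega}\phi_{z,\omega}^*\,d\omega\,dz=I.\tag{A.6}$$
Expand $u^{(t)}$ by (A.6). Rapid decay of $u_\tau$ gives
$$|\langle u^{(t)},\phi_{z,\omega}\rangle|\le C_N(1+\sqrt T|z-t/T|)^{-N}$$
for every $N$. By (A.3), the same coefficient is at most $CT^{1/4}\exp\{-T\operatorname{dist}(\omega,\operatorname{supp}u)^2/2\}$. So for fixed $\delta>0$, points farther than $\delta$ from $\{t/T\}\times\operatorname{supp}u$ contribute $O(T^{-\infty})$. For small $\delta$, Theorem 3.2 applies uniformly to the remaining points. ∎

### A.4 Proof of Theorem 3.4

We use a version of the locally Toeplitz calculus of Tilli (1998). For norm-bounded $T\times T$ matrices $M_T$ and a bounded function $\varphi$, write $M\sim\varphi$ if $\|(M_T-\varphi(z,\omega))\phi_{z,\omega}\|\to0$ in measure on $[0,1]\times[-\pi,\pi]$.

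This relation respects sums. It respects products because
$$(MM'-\varphi\varphi')\phi=M(M'-\varphi')\phi+\varphi'(M-\varphi)\phi.$$
By polynomial approximation, it respects continuous functions of Hermitian matrices. By (A.6), $M\sim\varphi$ implies
$$T^{-1}\operatorname{tr}M_T\to\frac1{2\pi}\int_0^1\!\!\int_{-\pi}^\pi\varphi,\tag{A.7}$$
since $z\notin[0,1]$ contributes $O(T^{-1/2})$.

If $M$ has local spectrum $f$, then $M\sim f$. For a banded matrix with entries $c(t/T,s-t)$, this holds because $\phi$ concentrates at $t/T=z$, and its shift by $\tau$ is $e^{i\omega\tau}\phi+o(1)$. In general, truncate $c$ to $|\tau|\le N$. The truncation error in $L^2$ is uniform in $z$ by compactness, and (A.6) gives $(2\pi)^{-1}\iint\|E\phi\|^2\le\|E\|_F^2/T$ for the error matrix $E$.

Theorem 3.2 gives $P\sim\mathbb 1_{\mathcal R}$, because the complement of $\mathcal R\cup\mathcal E$ is a null set. Thus
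$$\tilde\Sigma:=P\Sigma P+I_T-P\sim f\mathbb 1_{\mathcal R}+\mathbb 1_{\mathcal R^c},$$
and the eigenvalues of $\tilde\Sigma$ are bounded away from zero.

(a) The divergence equals $\frac12\operatorname{tr}(\tilde\Sigma^{-1}\tilde\Sigma'-I_T-\log\tilde\Sigma'+\log\tilde\Sigma)$. Apply (A.7).

(b) Let $x_i$ be the eigenvalues of $T^{-1/2}\tilde\Sigma^{-1/2}PHP\tilde\Sigma^{-1/2}$. Then $\max|x_i|=O(T^{-1/2})$, and $\sum x_i^2\to2\mathcal I$ by (A.7). With independent standard normal $\xi_i$, the log likelihood ratio is
$$\frac12\sum_i\Big\{\frac{x_i\xi_i^2}{1+x_i}-\log(1+x_i)\Big\}=\frac12\sum_ix_i(\xi_i^2-1)-\frac14\sum_ix_i^2+o_P(1).$$
The first term on the right is a centred quadratic form that is linear in $H$. Lyapunov's theorem gives its limit.

(c) Choose a smooth real $A_0$ with compact support $Z$, and a smooth real even $u$, such that $Z\times\operatorname{supp}u\subset\mathcal E$ and $A_0(z_0)^2u(\omega_0)^2=A$. Add to $\epsilon$ the independent Gaussian process $\epsilon'=\sum_kA_0(k/T)u^{(k)}\xi_k$. Its local spectrum is $A_0(z)^2u(\omega)^2$. Conditioning on $\epsilon'$ bounds the total variation distance by $c^{-1/2}\mathbb E\|P\epsilon'\|$. This is $O(T^{-\infty})$ by Corollary 3.3(b). ∎

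### A.5 Proof of Lemma 4.1

Since $m(\theta)+m(\theta+\pi)=1$ and $m$ is not constant, its degree $p$ is odd. The degree of $\Pi_l$ is $p(2^l-1)$. Choose $r\ge j$ with $\Delta=2\pi/2^r<|J|$. For real $\chi\in C_c^\infty(J\cap(J-\Delta))$, put
$$\Lambda_\chi(\varphi)=\int\chi(\theta)\{\varphi(\theta)\Pi_r(\theta+\Delta)-\varphi(\theta+\Delta)\Pi_r(\theta)\}\,d\theta .$$
This is the integral of $\varphi$ against a function in $C_c^\infty(J)$. It vanishes at $\widehat\Psi_l$ for $l>r$, because $\widehat\Psi_l/\Pi_r$ has period $\Delta$. It remains to show that $\chi\mapsto(\Lambda_\chi(\widehat\Psi_l))_{l\le r}$ maps onto $\mathbb R^r$.

If it does not, every $\Lambda_\chi$ annihilates some non-trivial combination $\varphi=\sum_{l=1}^rc_l\widehat\Psi_l=\sum_{l=0}^rb_l\Pi_l$. By analytic continuation, $\varphi/\Pi_r$ then has period $\Delta$, and hence so does $\sum_{l<r}b_l\Pi_l/\Pi_r$.

If $c_l$ is the first non-zero coefficient, then $b_{l-1}\ne0$. So there is a largest $l_0<r$ with $b_{l_0}\ne0$. As a rational function of $e^{i\theta}$, the last ratio has order $p(2^{l_0}-2^r)$ at infinity. Periodicity forces this order to be divisible by $2^r$, which is impossible for odd $p$. ∎

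### A.6 Proof of Theorem 4.2

From now on $\epsilon$ denotes the LSW process on all of $\mathbb Z$. By (2.1), $\langle\epsilon,x\rangle$ is defined for $x\in\ell^2$ and has $L^4$ norm at most $C\|x\|$. We first give two tools.

**Lemma A.1.** Let $u,v$ be real and smooth, with $\|u\|,\|v\|\le C_0$ and $\|u'\|,\|v'\|\le C_0b$, where $1\le b\le Th$. Let $|\mathcal W|\ge Th$, and $|t/T-z|\le h_1$ on $\mathcal W$, where $h\le h_1\le1$. Suppose that
$$\|x^{(t)}-Px^{(t)}\|+|\langle P\mu^1,x^{(t)}\rangle|\le C_0h_1\qquad(x=u,v;\ t\in\mathcal W).\tag{A.8}$$
Then (4.1) estimates $(2\pi)^{-1}\int f(z,\theta)u(\theta)v(\theta)\,d\theta$ with root mean squared error at most $C\{h_1+(b/(Th))^{1/2}\}$. With $\epsilon$ in place of $\hat\epsilon$, the same holds without (A.8).

*Proof.* By (A.8) and Hölder's inequality, replacing $\hat\epsilon$ by $\epsilon$ costs $O(h_1)$. Splitting the sum at $|\tau|=b$ gives $\sum_\tau|u_\tau|\le C\sqrt b$. Hence
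$$\Big\|\sum_{t\in\mathcal W}u^{(t)}v^{(t)*}\Big\|_F^2\le\sup|u|^2\,|\mathcal W|\,\|v\|^2\le Cb|\mathcal W|.$$
Since the covariance is at most $I$, the variance is at most $Cb/|\mathcal W|$.

The mean of one summand is the real part of
$$\sum_{l,k}S_l(k/T)\langle\psi_l^k,u^{(t)}\rangle\overline{\langle\psi_l^k,v^{(t)}\rangle}.$$
Replacing $S_l(k/T)$ by $S_l(z)$ gives the target exactly. By (2.1), the terms with $|k-t|\le Th$ contribute an error $O(h_1)$.

For the other terms it suffices to bound $\sum_{l,\,|k-t|>Th}2^{-l}|\langle\psi_l^k,u^{(t)}\rangle|^2$, and likewise for $v$. Split $u$ at $|\tau|=Th/2$. The outer part contributes at most $Cb^2/(Th)^2$, by (2.1). The inner part meets only scales with $2^l\ge cTh$. By Young's inequality each such scale contributes at most $Cb2^{-l}$. The total is $O(b/(Th))$. ∎

*Two-point bounds.* Let $\delta:\mathbb R\to\mathbb R$ have Lipschitz constant at most one, with $\sup|\delta|<\frac12$. Take $\mu=0$, $S_l=2^{-l}$ for $l\ne j$, and $S_j^\pm=2^{-j}(\frac12\pm\delta)$. Both covariances are at least $(\frac12-\sup|\delta|)I$, and they differ by
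$$H=2^{1-j}\sum_k\delta(k/T)\psi_j^k(\psi_j^k)^*.$$
Let $\mathrm{TV}$ be the total variation distance between the two laws of $Y$. Le Cam's two-point bound gives
$$R_T(j,z)\ge2^{-j}|\delta(z)|(1-\mathrm{TV})^{1/2}.\tag{A.9}$$
We also have the standard inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$. If $\delta\ge0$, the conditioning argument for Theorem 3.4(c) gives
$$\mathrm{TV}^2\le\big(\tfrac12-\sup\delta\big)^{-1}\sum_{k:\,\delta(k/T)>0}\|P\psi_j^k\|^2.\tag{A.10}$$

*The rate.* Take $h=T^{-1/3}$ and $\delta(x)=\frac14(h-|x-z|)_+$. Even if all the coefficients $S_l(k/T)^{1/2}\xi_{l,k}$ were observed, the divergence would be at most $C\sum_k\delta(k/T)^2\le C$. Thus, for every filter and every $z$,
$$R_T(j,z)\ge cT^{-1/3}.\tag{A.11}$$

Suppose $|2z-1|<\sigma_*$. Choose an open arc $J$ with $0\notin\bar J$, and a compact neighbourhood $Z\subset(0,1)$ of $z$, such that $Z\times\bar J\subset\mathcal R$. Use (4.1), with $\mathcal W$ the $\lceil T^{2/3}\rceil$ integers nearest $zT$. Corollary 3.3(a) bounds the first term of (A.8). It also gives
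$$\langle P\mu^1,u^{(t)}\rangle=\langle\mu^1,u^{(t)}\rangle+O(T^{-\infty})=O(T^{-1}),$$
since $\sum_\tau u_\tau=0$ and $\ell$ is Lipschitz. The same holds for $v$. By Lemma 4.1 the target in Lemma A.1 is $S_j(z)$, and $b=1$ gives the rate $T^{-1/3}$.

*The limit.* Estimate $S_j$ at a point $z'$ with $|2z'-1|<\sigma_*$. The error at $z$ is at most $2^{-j}|z-z'|+o(1)$. Taking the infimum over $z'$ gives the upper bound.

For the lower bound, fix $\varepsilon>0$ and put
$$\delta_0(x)=\big(|x-\tfrac12|-\tfrac12\sigma_*-\varepsilon\big)_+,\qquad\delta=\min\{\delta_0,\delta_0(z)\}.$$
At each time $x$ in the support of $\delta$, all frequencies lie in $\mathcal E$. For large $T$, only $k/T\in[-1,2]$ contribute to (A.10). Corollary 3.3(b) therefore gives $\mathrm{TV}\to0$. Apply (A.9) and let $\varepsilon\to0$. ∎

### A.7 Proof of Theorem 4.3

By (A.11) and $R_T\le1$, we may assume that $T$ is large. We may also assume $n\ge1$, since an undifferenced series can be differenced once.

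Fix $t$, and let $a_0(\theta)=4w_t\sin^2(\theta/2)-n^2$. We claim that if $a_0\ge\gamma>0$ on $\operatorname{supp}u$, then
$$\|u^{(t)}-Pu^{(t)}\|\le CT\{\gamma^{-1}(\|u\|+\|u'\|)+\gamma^{-2}\|a_0'u\|\}.\tag{A.12}$$
Let $A=\mathcal L-n^2$, and let $A_0$ be the Fourier multiplier with symbol $a_0$. By Section 3.1, $\|(I-P)e^{sA}\|\le1$ for $s\ge0$. Differentiating $(I-P)e^{sA}e^{-sA_0}u^{(t)}$ in $s$ gives
$$\|(I-P)u^{(t)}\|\le\int_0^\infty\|(A-A_0)e^{-sA_0}u^{(t)}\|\,ds.$$
Since $|w_k-w_t|\le T|k-t|$, Parseval's identity bounds the integrand by
$$CTe^{-\gamma s}(\|u\|+\|u'\|+s\|a_0'u\|).$$
This proves (A.12). Also, $P$ commutes with $\mathcal L$, so
$$\langle\mathcal LP\mu^1,P\mu^1\rangle\le\langle\mathcal L\mu^1,\mu^1\rangle\le T.\tag{A.13}$$

*Part (a), upper bound.* Put $h_0=T^{-1/3}+(n/T)^2$. We may assume $h_0\le1/10$. For any $z$ there are $\lceil T^{2/3}\rceil$ points $t$ with $|t/T-z|\le5h_0$ and $w_t\ge n^2+T^{5/3}$. Use them as $\mathcal W$, with $J=(\pi/2,\pi)$. Then (A.12) holds with $\gamma=w_t$, and gives $O(T^{-2/3})$.

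For the trend, summation by parts gives
$$\langle P\mu^1,u^{(t)}\rangle=\langle(1-B)P\mu^1,\tilde u^{(t)}\rangle,$$
where $\tilde u=u/(1-e^{-i\theta})$ is smooth. For $|k-t|\le T^{2/3}/2$ we have $w_k\ge T^{5/3}/2$, so by (A.13) these indices contribute $O(T^{-1/3})$. The other indices contribute $O(T^{-\infty})$. The same bounds hold for $v$. Lemma A.1, with $h=T^{-1/3}$ and $h_1=5h_0$, gives $O(h_0)$.

*Part (a), lower bound.* By (A.11) we may assume $n\ge T^{5/6}$. Put $D=\lfloor n^2/(16T)\rfloor$. Let $x$ be supported on the last $k$ points of the record. Then $\mathcal Lx$ is supported on the last $k+1$ points, and $\|\mathcal Lx\|\le4Tk\|x\|$. Starting from $k=D$ and iterating,
$$\|Px\|\le n^{-2D}\|\mathcal L^Dx\|\le(8TD/n^2)^D\|x\|\le2^{-D}\|x\|.$$
Take $h=D/(2T)$ and $\delta(y)=\min\{(y-1+h)_+,h\}$. The wavelets in (A.10) meet the record only in its last $D$ points. Hence $\mathrm{TV}^2\le CT4^{-D}\to0$, and (A.9) gives $R_T(j,1)\ge c(n/T)^2$.

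*Part (b), lower bound.* We treat $z<\frac12$, the other case being symmetric. Put $h=T^{-2/7}$, $k=\lceil1/h\rceil$ and $\mathcal J=\{t:|t/T-z|\le2h\}$. For $t\in\mathcal J$, let $\bar w=\max_{|s-t|\le k+1}w_s$. Then $4\bar w/n^2\le1+Ch$.

We have $P\preceq(\mathcal L/n^2)^k$. Near $t$, the entries of $\mathcal L$ are dominated in absolute value by those of $\bar w$ times the tridiagonal matrix $(1,2,1)$. Therefore
$$P_{tt}\le(\bar w/n^2)^k\binom{2k}k\le(1+Ch)^kk^{-1/2}\le C\sqrt h.$$
Take $\delta(x)=\frac14(h-|x-z|)_+$. Then $0\preceq H\preceq hI$, and $H$ is supported on $\mathcal J$. Hence
$$\mathrm{KL}\le C\|PHP\|_F^2\le Ch^2\sum_{t\in\mathcal J}P_{tt}\le CTh^{7/2}=C.$$
By (A.9), $R_T(1,z)\ge ch$.

*Part (b), upper bound.* Let $\mathcal W=\{t:h\le t/T-z\le3h\}$. Let $u=v$ be a fixed real smooth bump, rescaled to have unit norm and support $|\theta-\pi|\le c_1\sqrt h$. Thus $b=h^{-1/2}$.

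If $c_1$ is small, then $a_0\ge cT^2h$ and $|a_0'|\le CT^2\sqrt h$ on this support. So (A.12) gives $O(T^{-1}h^{-3/2})=O(h^2)$. By (A.13), $\|P\mu^1\|\le\sqrt T/n=O(T^{-1/2})$. Lemma A.1 now gives error $O(h)$, because $b/(Th)=h^2$.

Finally, $\widehat\Psi_1=2(1-m)$ and $\sum_{l\ge2}2^{-l}\widehat\Psi_l\le m$. Since $m\ge0$ and $m(\pi)=0$, we have $m=O(h)$ on $\operatorname{supp}u$. The target in Lemma A.1 is therefore $2S_1(z)+O(h)$, and half of the statistic attains the rate. ∎

### A.8 Proof of Theorem 4.4

Write $t=iL+s$ with $0\le i<M$ and $0\le s<L$. Then $P=P^\circ\otimes I_L$, where $P^\circ$ projects $\mathbb R^M$ onto the orthogonal complement of the polynomials of degree less than $n$. That complement consists of the vectors
$$\Big((-1)^i\tbinom{M-1}ip(i)\Big)_i,\qquad\deg p<M-n.$$
Indeed, an $(M-1)$-th difference annihilates polynomials of degree at most $M-2$, and the dimensions agree.

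Consequently, $P^\circ\operatorname{diag}(\nu)P^\circ=0$ if and only if $\sum_i\nu_i\binom{M-1}i^2p(i)=0$ for all $p$ of degree at most $2(M-n-1)$. Write $z=(i_0+x_0)/M$ with $0<x_0<1$.

*The case $M\le2n$.* The vector $\nu_i=(-1)^i/\binom{M-1}i$ satisfies this condition. Choose a small $\chi\in C_c^\infty(0,1)$ with $\chi(x_0)\ne0$. Put $\delta((i+x)/M)=\nu_i\chi(x)$, and $\delta=0$ outside $[0,1]$. For large $L$, the difference of the covariances has the form $H=\operatorname{diag}(\nu)\otimes H_0$. Thus $PHP=0$, the two laws of $Y$ coincide, and (A.9) gives the result.

*The case $M\ge2n+1$.* The condition now forces $\nu=0$. Since
$$\|P^\circ\operatorname{diag}(\nu)P^\circ\|_F^2=\sum_{i,k}(P^\circ_{ik})^2\nu_i\nu_k,$$
the matrix with entries $(P^\circ_{ik})^2$ is invertible.

Take $J=(\pi/2,\pi)$, and let $\mathcal W_0$ be the $\lceil T^{2/3}\rceil$ integers nearest $x_0L$. Let $\hat A_i$ be (4.1) with window $iL+\mathcal W_0$. For $s\in\mathcal W_0$,
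$$Pu^{(iL+s)}=\sum_kP^\circ_{ik}u^{(kL+s)}+O(T^{-\infty}),$$
and likewise for $v$. As in Section A.6, the trend contributes $O(T^{-1})$. Up to this error in $L^2$,
$$\hat A_i=\sum_{k,k'}P^\circ_{ik}P^\circ_{ik'}\frac1{|\mathcal W_0|}\sum_{s\in\mathcal W_0}\operatorname{Re}\,\langle\epsilon,u^{(kL+s)}\rangle\overline{\langle\epsilon,v^{(k'L+s)}\rangle}.$$
Lemma A.1 handles the terms with $k=k'$. The others satisfy the same variance bound. Their means are $O(T^{-1})$, because the envelope and the support lengths give $|\operatorname{Cov}(\epsilon_t,\epsilon_{t'})|\le C/(1+|t-t'|)$. Hence, in $L^2$,
$$\hat A_i=\sum_k(P^\circ_{ik})^2S_j\big((k+x_0)/M\big)+O(T^{-1/3}).$$
Inverting this fixed linear system gives the upper bound, and (A.11) gives the lower bound. ∎
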